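# Field-Comparable Indices of Finite Order Are Debt Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macé showed that citation counts cannot compare scientists across fields, whereas a measure that distributes one unit of *intellectual debt* per author can. I ask whether any other method works. In his model, with single-authored papers and no self-citations, I consider *indices of order $r$*: arbitrary nonnegative functions of the citation and reference counts found within $r$ steps of an author, recorded without names. Such an index is field-comparable if and only if, up to scale, it results from giving each author one unit and running $r$ rounds of payments along citations, with no overdraft. Moreover, any index of order $r$ whose field averages never exceed one can be raised to a measure of this form. For general local measures such a repair can be impossible, as a consequence of the refutation of the Aldous–Lyons conjecture. (JEL: C43, D85)

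## 1 Introduction

An influence measure is *field-comparable* if any two fields that never cite each other have the same average score. Macé (2023) proves that the $h$-index and its relatives lack this property. He also proves that, for neutral and separable measures, it amounts to a macro condition: total influence is proportional to the number of authors. He then gives a micro condition that suffices. Each author owes one unit to the authors she cites, and her score is what she collects.

This article asks whether the macro condition forces a micro condition of this kind. There are many other ways to try to correct for field differences without classifying fields. One can benchmark a paper against those that cite it, or against those cited alongside it, and then aggregate in some nonlinear way. Could such a formula be field-comparable without being an allocation of debts?

To state the question precisely, I extend the list of citation counts to a hierarchy of *records*. An author's record of order 0 lists the numbers of citations and references of her papers. Her record of order 1 adds, for each citation, the same information about the citing paper and its author, and so on. A two-sided version also follows references. Records contain no names. An *index of order $r$* is any nonnegative function of the record of order $r$. No additivity, monotonicity or continuity is assumed.

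The main result characterizes the field-comparable indices of every order. Up to scale, those of order $r$ are exactly the *debt measures with $r$ rounds*: authors start with one unit each, they pay each other along citations $r$ times, and nobody ever pays more than she holds. If the index does not follow references, all payments go from citing to cited authors. The theorem also covers indices that miss comparability. If field averages never exceed one, the index lies below a debt measure that uses the same information.

Two further results follow. Among indices of finite order that do not follow references, adding Macé's axioms of Reference Independence and Null Author leaves only his intellectual debt measure, up to scale and to the weights that an author places on her papers. On the other hand, the restriction to records matters. Among measures that see an author's entire neighborhood, some have field averages of at most one and cannot be raised to a comparable measure of the same kind with average one.

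Section 2 presents the model and Section 3 the characterization. Section 4 contains the two further results, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

The closest work is Macé (2023), from which I take the model, the axioms and the notion of intellectual debt. That notion belongs to the tradition of source normalization (Zitt and Small, 2008; Moed, 2010). Waltman et al. (2013) show that a source-normalized journal indicator has equal averages in disjoint fields under certain conditions. These are sufficiency results for particular formulas. A competing approach benchmarks each paper against its neighbors, as in Hutchins et al. (2016). Waltman and van Eck (2019) survey both approaches. I know of no earlier result showing that comparability makes a debt representation necessary.

Axiomatic studies have characterized particular rules that share credit among references. These include the $\beta$-measure (van den Brink and Gilles, 2000), the invariant method (Palacios-Huerta and Volij, 2004), fractional counting (Bouyssou and Marchant, 2016) and PageRank (Wąs and Skibski, 2020). Here the informational basis is fixed, and the sharing of credit is derived from a single axiom.

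The question has an analogue for cellular automata. In one dimension, a conserved quantity is carried by a local flux (Hattori and Takesue, 1991), and a nonnegative one by local displacements (Pivato, 2002). Those results use the geometry of the line, whereas citation networks are arbitrary and have unbounded degrees.

The tools of the proof are known. Records are a form of color refinement (Weisfeiler and Leman, 1968). Building graphs with prescribed tree-like neighborhoods by matching labeled half-edges is a technique from the theory of graph limits (Elek, 2010; Bordenave and Caputo, 2015). It is also familiar that linear duality turns such constructions into transfers along edges, of unrestricted sign and size. The contribution here is to obtain nonnegative payments that can be made without overdraft, in the right direction and in exactly $r$ rounds.

## 2 Model

**Databases.** I follow Macé (2023). A database $d$ has a finite set $\mathcal A$ of $A$ authors, and each author $a$ has a finite set $\mathcal P_a$ of $P_a$ papers. A *citation* is a pair $e=(p,q)$, where the *source* $q$ cites the *target* $p$. The set of papers citing $p$ is $\mathcal C_p$. Paper $p$ has $C_p$ citations and $R_p$ references. The domain $\mathbb D$ consists of the databases in which every paper has one author, nobody cites herself, and everybody makes at least one citation. I write $\mathrm{In}(\cdot)$ and $\mathrm{Out}(\cdot)$ for the sets of citations received and made by a paper or an author.

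**Influence measures.** A measure $f$ gives a score $f_a(d)\geq 0$ to each author of each $d\in\mathbb D$. It is *neutral* if it is invariant under renaming authors and papers. It is *separable* if adding a disjoint database changes no score.

**Records.** Square brackets denote multisets. Give all citations the same initial *type* $\theta_{-1}(e)=*$. For $k\geq 0$ and $p\in\mathcal P_a$, define
$$
\ell_k(p)=\Big([\theta_{k-1}(e)]_{e\in \mathrm{In}(p)},\ [\theta_{k-1}(e)]_{e\in \mathrm{Out}(p)}\Big),\qquad
\rho_k(a)=[\ell_k(p)]_{p\in\mathcal P_a},\qquad
t_k(p)=\big(\ell_k(p),\rho_k(a)\big).
$$
The type of order $k$ of a citation $e=(p,q)$ is
$$
\theta_k(e)=t_k(q)\quad\text{(one-sided version)},\qquad
\theta_k(e)=\big(t_k(p),t_k(q)\big)\quad\text{(two-sided version)}.
$$
I call $\rho_k(a)$ the *record of order $k$* of author $a$. Thus $\rho_0(a)$ is the list of the pairs $(C_p,R_p)$ of her papers. By induction, each of these objects determines its counterparts of lower order.

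**Indices of finite order.** A measure is a one-sided or two-sided *index of order $r$* if $f_a(d)=F(\rho_r(a))$ for some function $F\geq 0$, in the corresponding version. Every such index is neutral and separable.

**Example 1: order 0.** All citation-counting indices have order 0, including the $h$-index and the Euclidean index.

**Example 2: order 1.** The fractional citation count, which weighs a citation from $q$ by $1/R_q$, is one-sided of order 1. So are Macé's intellectual debt measure, his comprehensive measure, and the $h$-index computed from fractionally counted citations.

**Example 3: higher orders.** PageRank on the author network, scaled by $A$ and truncated after $r$ steps, is one-sided of order $r$. For a two-sided example of order 2, divide each paper's citation count by the average count of the papers co-cited with it, taken with multiplicity. Then apply any function to the author's list of ratios.

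Records do not reveal whether two paths lead to the same person. For instance, the number of distinct authors citing $a$ is not an index of finite order. I return to this restriction in Section 4.

## 3 Field-comparable indices

### 3.1 Comparability and debt

**Field Comparability.** If the authors of $d$ are partitioned into two nonempty groups with no citation between them, the two groups have the same average score.

By Proposition 2 of Macé (2023), a neutral and separable measure satisfies this axiom if and only if there is $\lambda\geq0$ such that $\sum_a f_a(d)=\lambda A$ for all $d$. The case $\lambda=1$ is his *accounting equation*:
$$
\sum_{a\in\mathcal A}f_a(d)=A\qquad\text{for all } d\in\mathbb D. \tag{1}
$$

The next definition extends his micro condition to several rounds.

**Debt measures.** Every author starts with a balance of 1. In round $k=1,\dots,r$, each citation $e$ carries two payments:

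- an amount $y_k(\theta_{k-1}(e))\geq0$ from the citing author to the cited author;
- an amount $z_k(\theta_{k-1}(e))\geq 0$ from the cited author to the citing author.

In the one-sided version, $z_k=0$. The functions $y_k$ and $z_k$ are the same for all databases. They must satisfy *solvency*: in every database and every round, the total that an author pays is at most her balance at the start of the round. The final balances define a *debt measure with $r$ rounds*.

The balance of $a$ after round $k$ is a function of $\rho_k(a)$, and payments preserve the total. A debt measure with $r$ rounds is therefore an index of order $r$ that satisfies (1).

### 3.2 Result and discussion

The following result holds in each of the two versions.

**Theorem 1.** *Let $f$ be an index of order $r\geq0$.*

*(i) $f$ satisfies Field Comparability if and only if $f=\lambda g$ for some $\lambda\geq0$ and some debt measure $g$ with $r$ rounds.*

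*(ii) Given $\lambda\geq 0$, we have $\sum_a f_a(d)\leq\lambda A$ for all $d\in\mathbb D$ if and only if $f\leq\lambda g$ for some debt measure $g$ with $r$ rounds.*

For $r=0$, part (i) says that only constants are field-comparable. This recovers the impossibility for citation-counting indices, even when reference counts are available. Each additional order of information then buys one round of payments.

A first implication is additivity. Let $Y(e)$ be the net amount paid to the cited author along $e$ over all rounds. An index of finite order satisfying (1) takes the form
$$
f_a(d)=1+\sum_{e\in \mathrm{In}(a)}Y(e)-\sum_{e\in \mathrm{Out}(a)}Y(e). \tag{2}
$$
In the one-sided version, the price $Y(e)$ is nonnegative and depends only on $t_{r-1}(q)$, where $q$ is the source of $e$. In this sense source normalization is unavoidable. At order 1, for example, once an author's own counts are fixed, her score is a constant plus the sum of the prices of her citations. Her citations cannot interact, as they do in an $h$-index of fractional citations.

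A second implication is a cap on scores. By solvency, the holdings of a group $S$ after a round are at most the earlier holdings of $S$ and of those who can pay $S$. For a one-sided index of order $r$ satisfying (1), it follows that
$$
\sum_{a\in S}f_a(d)\leq\#\{\text{authors who reach } S \text{ in at most } r \text{ steps}\},
$$
where a step goes from an author to one she cites, and members of $S$ are counted. A group that no outsider cites therefore cannot obtain more than its size, however many papers it manufactures. In the two-sided version, the cap holds with steps in either direction. Theorem 6 of Pivato (2002) is a lattice analogue of this bound.

The cap also shows that the number of rounds cannot be reduced. Consider the measure in which, in each of $r$ rounds, everybody divides her whole balance equally among the citations she makes. Let $N$ authors cite only $a_{r-1}$, and let $a_i$ cite only $a_{i-1}$ for $1\leq i\leq r-1$. Then $a_0$ scores at least $N$, while $r-1$ rounds give her an amount bounded independently of $N$.

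Finally, part (ii) is a repair result. Suppose that the average of an index of order $r$ lies between $1-\varepsilon$ and $1$ in every database. The index can then be made exactly comparable without lowering anybody's score and without using more information. The correction averages at most $\varepsilon$ per author in every field.

The proof removes one round at a time. The last round is a solution of a system of linear inequalities. If the system had no solution, its dual would show how to rewire the citations of some database into a field whose average is too high.

## 4 More axioms, more information

Theorem 1 leaves much freedom in the choice of payments. Three axioms of Macé (2023) remove it in the one-sided version.

**Null Author.** An uncited author scores zero.

**Reference Independence.** Adding a reference to one of an author's papers does not change her own score.

**Splitting.** No score changes when an uncited paper is replaced by two papers of the same author that partition its references.

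A *weighting* assigns a number $\omega_q\geq0$ to every paper $q$ with $R_q\geq1$. This number may depend only on $R_q$ and on the multiset of reference counts of the author of $q$. Each author's weights must sum to one.

**Proposition 1.** *A one-sided index of finite order satisfies (1), Null Author and Reference Independence if and only if, for some weighting $\omega$,*
$$
f_a(d)=\sum_{p\in\mathcal P_a}\ \sum_{q\in\mathcal C_p}\frac{\omega_q}{R_q}. \tag{3}
$$
*It also satisfies Splitting if and only if each author's weights are proportional to the reference counts of her papers.*

Equal weights give Macé's intellectual debt measure whenever all papers have references. With proportional weights, $a$ receives from each author $b$ the fraction of $b$'s references that go to $a$. This last index depends only on the numbers of citations between authors, so it also satisfies Macé's Citation Anonymity. It thus keeps four of the five axioms that characterize citation-counting indices, and gives up only Author Anonymity.

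I now enlarge the informational basis. Say that two authors are adjacent if one cites the other.

**Local measures.** A measure is *local* if, for some $r$, the score $f_a(d)$ depends only on the isomorphism class of the neighborhood of radius $r$ of $a$. This neighborhood consists of the authors within distance $r$ of $a$, their papers and the citations among these papers, with $a$ marked.

Indices of finite order are local. A local measure can also recognize that two paths meet, so it can count distinct citers or discount citation rings. For this class the repair result is false, even if the repaired measure may look much farther than the original and need not be a debt measure.

**Proposition 2.** *There is a local measure $f$ with $\sum_a f_a(d)\leq A$ for all $d\in\mathbb D$, such that no local measure $g\geq f$ satisfies (1).*

The depth of this statement comes from Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2024), who refuted the conjecture of Aldous and Lyons (2007). They show that some infinite random networks obey every accounting identity but cannot be approximated by finite networks. The measure $f$ rewards resemblance to such a network. Its average is at most one in finite databases, yet no system of local transfers accounts for this bound.

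## 5 Concluding Remarks

For indices of finite order, allocating debts is the only way to obtain Field Comparability. I close with three comments on the scope of this conclusion.

**Infinite order.** Measures such as PageRank use citation chains of every length. Suppose that $f$ satisfies (1) and is the pointwise limit of a nondecreasing sequence of indices $f^{(r)}$ of finite order. Theorem 1(ii) gives debt measures $g^{(r)}\geq f^{(r)}$. In each database, the nonnegative differences $g^{(r)}_a-f^{(r)}_a$ sum to $A-\sum_a f_a^{(r)}$, which tends to zero. Hence $f$ is a pointwise limit of debt measures.

**Real databases.** The proof of Theorem 1 builds databases in which papers cite each other in cycles. For an index of order $r$, however, a bound on averages over acyclic databases extends to all of $\mathbb D$.

To see this, number the citations of $d$ from $1$ to $m$ and take $N$ copies of its authors and papers. If the $i$-th citation is $(p,q)$, let copy $x$ of $q$ cite copy $x-i$ of $p$ whenever $x>i$. Add two founders, each with an old paper without references and a new paper citing the other's old paper. Let every author in the first $m$ copies cite an old paper. The result is an acyclic database in $\mathbb D$. As $N$ grows, only finitely many records of order $r$ occur, and all but boundedly many authors have the record of their original. The average score thus tends to that of $d$. So Theorem 1 holds even if comparability, or the bound in (ii), is required only of acyclic databases.

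**Going forward.** I have not treated co-authorship. I also do not know whether every local measure satisfying (1) arises from finitely many rounds of solvent, locally determined payments. Proposition 2 shows that a proof could not go through an analogue of Theorem 1(ii).

## 6 Appendix

### 6.1 Proof of Theorem 1

The two versions are treated together. A *multibase* is defined like a database in $\mathbb D$, except that self-citations and repeated citations are allowed. Records and types are defined on multibases by the same formulas.

**Lemma 1.** *For every multibase with $m$ citations, there is a database in $\mathbb D$ consisting of $m+1$ copies of each author, in which every copy has the same records as her original.*

*Proof.* Index the copies of authors and papers by $x\in\mathbb Z/(m+1)\mathbb Z$, and number the citations from $1$ to $m$. If the $i$-th citation is $(p,q)$, let copy $x$ of $q$ cite copy $x+i$ of $p$, for every $x$. The shifts are nonzero, so there is no self-citation. They are distinct, so no citation is repeated. The citations made and received by each copy of a paper correspond bijectively to those of the original. By induction on the order, all types and records are preserved. ∎

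Hence the same records and types occur in multibases and in databases. From now on, "record" and "type" refer to those that occur. An inequality $\sum_aF(\rho_r(a))\leq A$ that holds on $\mathbb D$ holds on all multibases.

Now cut each citation $e$ of a database $d$ into an *out-stub*, attached to its source, and an *in-stub*, attached to its target. Both stubs inherit the types of $e$. A *rewiring* is a bijection between out-stubs and in-stubs. It defines a multibase on the same authors and papers.

**Lemma 2.** *Let $k\geq0$. A rewiring that only pairs stubs with the same inherited type of order $k-1$ leaves $t_k(p)$ unchanged for every paper $p$.*

*Proof.* Paired stubs have the same inherited type at each order $j\leq k-1$. I show by induction on $j=-1,\dots,k-1$ that this is also the type of order $j$ of the new citation they form. The claim is trivial for $j=-1$. If it holds for $j$, then $\ell_{j+1}$, $\rho_{j+1}$ and $t_{j+1}$ are unchanged.

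Suppose that it holds for $j$ and that $j+1\leq k-1$. Let a new citation $(p,q)$ join the out-stub of $e=(p',q)$ to the in-stub of $e'=(p,q')$. In the one-sided version, its type of order $j+1$ is $t_{j+1}(q)=\theta_{j+1}(e)$. In the two-sided version, $\theta_{j+1}(e)=\theta_{j+1}(e')$ gives $t_{j+1}(p')=t_{j+1}(p)$, so its type is again $\theta_{j+1}(e)$. This completes the induction, and the case $j=k-1$ gives the lemma. ∎

The next lemma constructs the last round. For a record $\tau$ of order $k+1$, let $\bar\tau$ be the record of order $k$ that it determines. For a type $\theta$ of order $k$, let $o_\tau(\theta)$ and $i_\tau(\theta)$ be the numbers of citations of type $\theta$ made and received by an author with record $\tau$. Given functions $y$ and $z$ on these types, set
$$
\mathrm{pay}(\tau)=\sum_\theta\big(o_\tau(\theta)y(\theta)+i_\tau(\theta)z(\theta)\big),\qquad
\mathrm{rec}(\tau)=\sum_\theta\big(i_\tau(\theta)y(\theta)+o_\tau(\theta)z(\theta)\big).
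$$

**Lemma 3.** *Let $k\geq 0$, and let $F\geq0$ satisfy $\sum_aF(\rho_{k+1}(a))\leq A$ on $\mathbb D$. There are functions $G\geq0$ on records of order $k$ and $y,z\geq0$ on types of order $k$, with $z=0$ in the one-sided version, such that for all $d\in\mathbb D$ and all records $\tau$ of order $k+1$:*
$$
\sum_{a\in\mathcal A}G(\rho_k(a))\leq A, \tag{4}
$$
$$
\mathrm{pay}(\tau)-G(\bar\tau)\leq0, \tag{5}
$$
$$
\mathrm{pay}(\tau)-\mathrm{rec}(\tau)-G(\bar\tau)\leq-F(\tau). \tag{6}
$$

*Proof.* The unknowns are the values of $G$, of $y$ and, in the two-sided version, of $z$.

**Step 1: reduction to a finite system.** There are countably many unknowns and, up to isomorphism of databases, countably many inequalities. Each inequality involves finitely many unknowns. Each unknown is bounded above by finitely many inequalities. Indeed, $G(\sigma)$ is bounded by (4) for one database in which $\sigma$ occurs. Then $y(\theta)$ is bounded by (5) for an author who makes a citation of type $\theta$, and $z(\theta)$ by (5) for an author who receives one.

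Enumerate the inequalities, and suppose that for every $n$ the first $n$ have a nonnegative solution. A diagonal subsequence of these solutions converges in every coordinate, and its limit solves the whole system. It therefore suffices to derive a contradiction from the assumption that some finite subsystem has no nonnegative solution.

**Step 2: duality.** By Farkas' lemma, some nonnegative combination of the inequalities of this subsystem has nonnegative coefficients on the left and a negative right-hand side. The left-hand sides have integer coefficients. The cone of nonnegative multipliers that give nonnegative coefficients on the left is thus generated by integer vectors, and one of the generators gives a negative right-hand side. So the multipliers can be taken to be integers.

Let $d$ be the disjoint union of the databases appearing in (4), each repeated as many times as its multiplier. Let $A$ be its number of authors. Let $\beta_\tau$ be the multiplier of (6), and let $\alpha_\tau\geq\beta_\tau$ be the sum of the multipliers of (5) and (6). The coefficients of $G(\sigma)$, $y(\theta)$ and $z(\theta)$ give, respectively,
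$$
\sum_{\tau:\,\bar\tau=\sigma}\alpha_\tau\leq\#\{a \text{ in } d:\rho_k(a)=\sigma\}, \tag{7}
$$
$$
\sum_\tau\beta_\tau\, i_\tau(\theta)\leq\sum_\tau\alpha_\tau\, o_\tau(\theta), \tag{8}
$$
$$
\sum_\tau\beta_\tau\, o_\tau(\theta)\leq\sum_\tau\alpha_\tau\, i_\tau(\theta)\qquad\text{(two-sided version only)}. \tag{9}
$$
The right-hand side gives
$$
\sum_\tau\beta_\tau F(\tau)>A. \tag{10}
$$
In particular some $\beta_\tau$ is positive, so $d$ is nonempty by (7).

**Step 3: prescribing records.** By (7), we can choose for each $\tau$ a set of $\alpha_\tau$ authors of $d$ with $\rho_k(a)=\bar\tau$, these sets being disjoint. Prescribe the record $\tau$ to them, and call $\beta_\tau$ of them *principal*. To every remaining author, prescribe her actual record of order $k+1$.

Let $a$ have prescribed record $\tau$, and take an author $a^*$ of some database with $\rho_{k+1}(a^*)=\tau$. Since $\rho_k(a)=\rho_k(a^*)$, there is a bijection between their papers that preserves $\ell_k$, and hence $t_k$. For corresponding papers, there are bijections between their in-stubs and between their out-stubs that preserve $\theta_{k-1}$. *Label* each stub of $a$ with the type of order $k$ of the corresponding stub of $a^*$. The labels have three properties.

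- (a) The label of a stub reduces, at order $k-1$, to the type that the stub inherits from $d$.
- (b) The source component of the label of an out-stub at $q$ is $t_k(q)$. In the two-sided version, the target component of the label of an in-stub at $p$ is $t_k(p)$.
- (c) If, after a rewiring, every stub of $a$ belongs to a citation whose type of order $k$ is the stub's label, then $a$ has her prescribed record.

**Step 4: rewiring.** For each $\theta$, let $O_\theta$ and $I_\theta$ be the numbers of out-stubs and in-stubs labeled $\theta$. Select $\min(O_\theta,I_\theta)$ stubs of each kind with this label, taking those of principal authors first, and pair them arbitrarily.

The number of in-stubs labeled $\theta$ that belong to principal authors is at most $I_\theta$. By (8) it is also at most $O_\theta$. All of them are therefore selected. In the two-sided version, (9) shows in the same way that all out-stubs of principal authors are selected.

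For each type of order $k-1$, the database $d$ has equally many in-stubs and out-stubs. By (a), the pairs formed so far respect these types. The remaining stubs can thus be paired in a way that respects them too. This completes a rewiring, which by Lemma 2 leaves every $t_k(p)$ unchanged.

**Step 5: contradiction.** By (b), a new citation formed from two stubs labeled $\theta$ has type $\theta$. In the two-sided version, this covers all stubs of principal authors. In the one-sided version, it covers their in-stubs. Their out-stubs are covered as well, because in that version (b) shows that the type of any new citation is the label of its out-stub.

By (c), every principal author has her prescribed record in the rewired multibase. Since $F\geq0$, the total score of its $A$ authors is at least $\sum_\tau\beta_\tau F(\tau)$, which exceeds $A$ by (10). By Lemma 1, this contradicts the hypothesis on $F$. ∎

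*Proof of Theorem 1.* Debt measures satisfy (1) and are separable, which gives the "if" parts.

For the "only if" part of (ii), the case $\lambda=0$ is trivial, so rescale to $\lambda=1$. Write $f_a(d)=F(\rho_r(a))$ and argue by induction on $r$.

Let $r=0$, and let $\tau$ be a record of order 0. Take $N$ authors with the papers listed in $\tau$, and one more author with a single paper. This last paper makes all the citations that the others must receive, receives all the citations that they must make, and cites itself. In this multibase $N$ authors have record $\tau$, so Lemma 1 gives $NF(\tau)\leq N+1$. As $N$ is arbitrary, $F\leq1$. The constant 1 is the debt measure with zero rounds.

Let $r=k+1$, and take $G,y,z$ from Lemma 3. By (4) and the induction hypothesis, there is a debt measure $g'$ with $k$ rounds such that $G(\rho_k(a))\leq g'_a(d)$ for all $d$ and $a$. Append a round with $y_{k+1}=y$ and $z_{k+1}=z$. It is solvent by (5). By (6), the final balance of an author with record $\tau$ is
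$$
g'_a(d)-\mathrm{pay}(\tau)+\mathrm{rec}(\tau)\ \geq\ G(\bar\tau)-\mathrm{pay}(\tau)+\mathrm{rec}(\tau)\ \geq\ F(\tau).
$$
This proves (ii).

For (i), Field Comparability gives $\lambda\geq0$ such that $\sum_af_a(d)=\lambda A$ for all $d$. By (ii), $f\leq\lambda g$ for a debt measure $g$ with $r$ rounds. The two sides have the same sum in every database, so they are equal. ∎

### 6.2 Proof of Proposition 1

Formula (3) defines a one-sided debt measure with one round, and it satisfies Null Author. As there are no self-citations, $f_a$ involves only the reference lists of other authors. Reference Independence therefore holds.

Conversely, let $f$ be a one-sided index of order $r$ with the three properties. We may take $r\geq1$. By Theorem 1, $f$ has the form (2), where the price of a citation with source $q$ is a function of $t_{r-1}(q)$. Write this price as $Y(q)$.

**Step 1: citation trees.** Let $T_0(q)$ be a single node that displays the papers of the author of $q$ and their reference counts, with $q$ marked. Obtain $T_{k+1}(q)$ from $T_0(q)$ by attaching to each displayed paper $p$ the trees $T_k(q')$ for $q'\in\mathcal C_p$. Trees are taken up to isomorphism. By induction on $k$, the tree $T_{k+1}(q)$ determines $t_k(q)$. Hence $Y(q)$ is a function of $T_r(q)$.

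**Step 2: pruning.** Suppose that $Y(q)$ is a function of $T_k(q)$, with $k\geq1$. Let $T$ be such a tree for a paper with at least one reference. Let $c$ be a node at depth $k$, and let $T'$ be $T$ without $c$. I claim that $Y(T)=Y(T')$.

Build a database $d$ with a distinct author for each node of $T$, who has the papers displayed there. Add two authors $u$ and $v$ who cite only each other, where $u$ has sufficiently many papers. The marked paper of each non-root node cites the paper to which that node is attached. The marked paper $q$ of the root cites a paper of $c$. All further references required by the displayed counts go to distinct papers of $u$. Obtain $d'$ from $d$ by redirecting the citation from $c$ to her parent toward an unused paper of $u$.

The citation from $q$ to $c$ lies beyond depth $k$ in the tree of $q$. So $T_k(q)$ equals $T$ in $d$ and $T'$ in $d'$, and $T_{k-1}(q)$ is the same in both. The only citation that $c$ receives comes from $q$. The trees $T_k(p)$ of her papers are therefore the same in $d$ and $d'$, and so is the total that she pays. By (2),
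$$
f_c(d)-f_c(d')=Y(T)-Y(T').
$$
Adding one reference of $c$ to $d$, and another to $d'$, produces the same database. Reference Independence thus gives $f_c(d)=f_c(d')$, which proves the claim.

Deleting the nodes at depth $k$ one at a time shows that $Y(q)$ is a function of $T_{k-1}(q)$. By downward induction, it is a function of $T_0(q)$.

**Step 3: weights.** Set $\omega_q=R_qY(q)$. Every author's list of reference counts is also the list of an uncited author $b$ in some database. For $b$, Null Author and (2) give $0=1-\sum_q\omega_q$, where the sum runs over her papers with references. So $\omega$ is a weighting, every author pays exactly one unit, and (2) reduces to (3).

**Step 4: Splitting.** With proportional weights, each citation made by an author with $R$ references in total has price $1/R$. Splitting a paper does not change this price, so the axiom holds.

Conversely, assume Splitting. Take an uncited author with any given list of reference counts. Let her $R$ references go to $R$ distinct authors whom nobody else cites. The scores of these authors are the prices of her citations. Split her papers until each has at most one reference. The prices are then equal and sum to one. As no score has changed, each price was $1/R$ from the start, that is, $\omega_q=R_q/R$. ∎

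### 6.3 Proof of Proposition 2

A random rooted connected graph $(\Gamma,o)$ is *unimodular* if
$$
\mathbb E\sum_vM(\Gamma,o,v)=\mathbb E\sum_uM(\Gamma,u,o) \tag{11}
$$
for every nonnegative measurable function $M$ of isomorphism classes of doubly rooted graphs. It is *sofic* if there is a sequence of finite graphs such that, for every $s$, the ball of radius $s$ around a uniform vertex converges in law to the ball of radius $s$ around $o$.

I use the following theorem of Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2024): *for some $\Delta$, there is a unimodular random graph $(\Gamma,o)$ with degrees at most $\Delta$ that is not sofic.* They prove it for labeled Schreier graphs of a finitely generated free group. The standard passage to unlabeled graphs is noted in footnote 2 of the first paper. Below, graphs are simple and have degrees at most $\Delta$.

**Step 1: a separating function.** For each $s$, consider the laws of the ball of radius $s$ around a uniform vertex of a finite graph. Their closure is a compact subset of a finite-dimensional simplex. It is convex, because one can take disjoint unions. As $(\Gamma,o)$ is not sofic, the law of its ball lies outside this set for some $s$. By separation, there is a function $\varphi(H,v)\in[-1,1]$ of the ball of radius $s$ around $v$ such that
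$$
\sum_v\varphi(H,v)\leq0\ \text{ for every finite graph } H,\qquad \mathbb E\,\varphi(\Gamma,o)>0.
$$

**Step 2: the measure.** Given $d$, take the authors with exactly one paper, and join two of them if they cite each other. Then delete all edges incident to a vertex of degree greater than $\Delta$, and call the result $H(d)$. Set $f_a(d)=1+\varphi(H(d),a)$ if $a$ has one paper, and $f_a(d)=1$ otherwise. This measure is nonnegative and local, and $\sum_af_a(d)\leq A$.

**Step 3: back to graphs.** Suppose that a local measure $g\geq f$ satisfies (1). We may assume that its radius $r$ is at least $s$. Encode a finite graph $H$ as a database $D(H)\in\mathbb D$. Each vertex $v$ becomes an author with one paper, and each edge becomes a pair of mutual citations. Each $v$ also receives a companion $v^*$ with two papers, the first of which cites and is cited by the paper of $v$. Then $H(D(H))=H$. The function
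$$
\psi(H,v)=g_v(D(H))+g_{v^*}(D(H))-2
$$
satisfies $\psi\geq\varphi$ and $\sum_v\psi(H,v)=0$. It depends only on the ball of radius $r$ around $v$, so it extends to infinite graphs, with $\psi\geq\varphi$ still valid.

**Step 4: mass transport.** This step adapts the equal division of dividends that underlies the value of Shapley (1953). For a finite graph $H$ with vertex set $V$, write $H[U]$ for the subgraph induced on $U$, and set
$$
\kappa(H,v)=\sum_{U:\ v\in U\subseteq V}(-1)^{|V\setminus U|}\,\psi(H[U],v).
$$
Möbius inversion gives $\psi(H,v)=\sum_{U\ni v}\kappa(H[U],v)$. Exchanging the order of summation gives $\sum_v\kappa(H,v)=0$. Moreover, $\kappa(H,v)=0$ if some vertex $w$ is at distance more than $r$ from $v$, because the terms with and without $w$ cancel. Define
$$
M(\Gamma,u,v)=\sum_{U\text{ finite}:\ u,v\in U}\frac{\kappa(\Gamma[U],v)}{|U|}.
$$
Only subsets of the ball of radius $r$ around $v$ contribute. Hence $M$ is bounded, and it vanishes when $u$ and $v$ are more than $r$ apart. The two identities above give
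$$
\sum_uM(\Gamma,u,v)=\psi(\Gamma,v),\qquad\sum_vM(\Gamma,u,v)=0.
$$
Applying (11) to the positive and negative parts of $M$ yields $\mathbb E\,\psi(\Gamma,o)=0$. This contradicts $\mathbb E\,\psi(\Gamma,o)\geq\mathbb E\,\varphi(\Gamma,o)>0$. ∎
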